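# Mediated Cheap Talk Design with Many Actions and Colluding Senders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a mediator who collects reports from several senders and recommends one of $m$ actions, when up to $k$ senders may collude. The implementable policies of this model were previously characterized for $m=2$. If no member of a coalition is allowed to gain by deviating, we characterize them for every $m$ by explicit linear inequalities, each involving at most $m$ states. This holds for fully informed senders and, with ex post incentives, for partially informed ones. The bound $m$ is tight, and for fixed $m$ optimal equilibria can be computed in polynomial time. If only deviations that benefit all members are ruled out, and coalitions can randomize jointly, we give a characterization in terms of coalition weights. Implementability is then NP-hard already with three actions, four fully informed senders, and $k=2$.

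## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow 2011), an informed party is credible because she commits to a disclosure rule. In cheap talk (Crawford and Sobel 1982) she cannot commit, and much of her information may be lost. Additional informed parties offer another source of credibility, since a mediator can compare their reports. For example, a platform that recommends one of several products can consult many suppliers and reviewers. When they disagree, it needs a recommendation that rewards none of the groups that might have lied.

Arieli, Geffner, and Tennenholtz (2023a) solved this problem for two fully informed senders and two actions. Their main theorem says that a policy is implementable exactly when action 0 is at least as likely at $\omega$ as at $\omega'$, whenever one sender strictly prefers 0 at $\omega$ and the other strictly prefers 1 at $\omega'$. They asked for extensions to more actions, to partial information, and to collusion. Their follow-up (2023b) treats collusion, still with two actions, under two notions. *Strong $k$-resilience* rules out deviations by at most $k$ senders that benefit some member. *$k$-resilience* rules out only those that benefit all members. Both notions lead to order constraints that can be computed in polynomial time.

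We remove the restriction to two actions, and find that the two notions then behave very differently.

Our main result, Theorem 1, characterizes the policies implementable under strong $k$-resilience for any number of actions and senders and any $k$. It also covers partial information, provided incentives are evaluated ex post. The characterization is a list of linear inequalities in the policy alone, each involving at most $m$ states. It gives optimal equilibria in time $L^{O(m)}$, where $L$ is the input length, although the mediator may face exponentially many report profiles. The bound of $m$ states cannot be lowered. Under the Exponential Time Hypothesis (ETH), testing implementability requires an exponent linear in $m$ (Theorem 2).

For $k$-resilience, with coalitions that can randomize jointly, inequalities of the same form apply once each coalition is represented by a weighted average of its members (Theorem 3). Finding the weights is hard. With a fixed number $s\ge4$ of fully informed senders, implementability is decidable in polynomial time if $m=2$ or $k<s/2$, and is NP-hard in all other cases. For three and two colluding senders we prove NP-hardness with four and seven actions, respectively (Theorem 4).

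### 1.1 Related Literature

The closest work is Arieli, Geffner, and Tennenholtz (2023b), whose terminology we use. It also treats partial information, with two actions and under a separability assumption. The resilience notions go back to Aumann (1959) and Abraham et al. (2006). Best et al. (2025) study Bayesian aggregation of independent signals for a binary decision. With a fixed number of agents, randomized mechanisms can be optimized by a linear program over all report profiles (Conitzer and Sandholm 2002). Our algorithm allows the number of senders and the coalition size to grow.

The idea that conflicting reports require a common punishment is classical. It appears in two-agent implementation (Moore and Repullo 1990; Dutta and Sen 1991) and in multi-sender cheap talk (Battaglini 2002). We eliminate the punishments using the basic solutions of Shapley and Snow (1950), and the resulting bound $m$ is the one in Helly's theorem.

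Theorem 2 uses the grouping idea of Pătraşcu and Williams (2010), and resembles the hardness of colourful linear programming (Bárány and Onn 1997). The geometric problem behind Theorem 4 is a relative of routing on a line with time windows (Tsitsiklis 1992; Bar-Yehuda, Even, and Shahar 2005). We prove the version that we need directly.

## 2 The Model

There are $s\ge2$ senders and a set $A$ of $m\ge2$ actions. Sender $i$ observes a signal in a finite set $X_i$. A state is a profile of signals, so the state space is a set $\Omega\subseteq X:=X_1\times\dots\times X_s$. It has $n$ elements and a full-support prior $\mu$. The senders are *fully informed* if they always observe the same signal, in which case we identify each $X_i$ with $\Omega$.

Sender $i$ has utility $u_i(a,\omega)$, extended linearly to lotteries in $\Delta(A)$. A *policy* is a map $p:\Omega\to\Delta(A)$. In computational statements, all data are rational and listed explicitly, with total length $L$. The receiver's incentives are added in Section 3.

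A *protocol* consists of finite message sets $M_i$ and a map $\tau:\prod_iM_i\to\Delta(A)$. Together with strategies $\sigma_i:X_i\to\Delta(M_i)$, it induces a policy. Fix $1\le k\le s$. A *coalition* is a nonempty set of at most $k$ senders. It *deviates at $\omega$* by drawing its messages from some joint distribution while the other senders follow $\sigma$.

**Definition 1.** The profile $\sigma$ is *strongly $k$-resilient* if no deviation at any state strictly benefits some member of the deviating coalition. It is *$k$-resilient* if no deviation at any state strictly benefits all members. A policy is *(strongly) $k$-implementable* if it is induced by a (strongly) $k$-resilient profile of some protocol.

For fully informed senders and $k=1$, both notions are Nash equilibrium. Under partial information they are ex post notions. Joint randomization makes no difference for strong resilience or for two actions, but Theorems 3 and 4 rely on it.

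The mediator can ask for the signals and run $\sigma$ itself, and every deviation in the new protocol is available in the old one. We therefore consider only truthful reporting to a map $\tau:X\to\Delta(A)$ that agrees with $p$ on $\Omega$.

A *test* $t$ consists of a state $\omega_t$, a utility $u_t:A\to\mathbb R$, and a set $R_t\subseteq X$. The map $\tau$ *passes* $t$ if $u_t(\tau(r))\le u_t(\tau(\omega_t))$ for all $r\in R_t$. The *individual test* $(i,\omega)$ has state $\omega$, utility $u_i(\cdot,\omega)$, and set

$$R_{i,\omega}=\{r\in X:\ r_j=\omega_j\text{ for at least }s-k\text{ senders }j\ne i\}.$$

A nonempty set $T$ of tests is *confusable* if $\bigcap_{t\in T}R_t\neq\emptyset$. A vector $\lambda\in\Delta(T)$ with positive entries is *critical* if there is a set $B$ of exactly $|T|$ actions, all minimizing $\sum_t\lambda_tu_t$ over $A$, such that the equations

$$\sum_{t\in T}\lambda_t=1,\qquad \sum_{t\in T}\lambda_tu_t(b)=z\quad(b\in B)$$

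determine $(\lambda,z)$ uniquely. In particular, critical vectors exist only if $|T|\le m$.

To a finite family $\mathcal T$ of tests we attach the following system $E(\mathcal T)$:

$$u_t(p(\omega_t))\ge u_t(p(\omega'))\qquad\text{for } t\in\mathcal T,\ \omega'\in R_t\cap\Omega,\tag{1}$$

$$\sum_{t\in T}\lambda_tu_t(p(\omega_t))\ge\min_{a\in A}\sum_{t\in T}\lambda_tu_t(a)\qquad\text{for confusable }T\subseteq\mathcal T\text{ and critical }\lambda.\tag{2}$$

**Theorem 1.** *Let $\mathcal T$ be the family of individual tests. A policy $p$ is strongly $k$-implementable (ex post, if information is partial) iff it satisfies $E(\mathcal T)$. This system has at most $n^2s+(2ns)^m$ inequalities, each involving at most $m$ states, and can be listed in time $L^{O(m)}$. For every rational solution $p$, some implementing map $\tau$ can be evaluated at any report profile in polynomial time.*

For fully informed senders and $k<s$, condition (1) is vacuous. Moreover, each state in a confusable set needs $s-k$ senders who report it, so each inequality involves at most $\min(m,\lfloor s/(s-k)\rfloor)$ states.

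With two fully informed senders and $k=1$, the system keeps the form of an order condition. Suppose that sender 1 strictly prefers $a$ to $b$ at $\omega$, and sender 2 strictly prefers $b$ to $a$ at $\omega'$. Rescale both utilities to equal 0 at $b$ and 1 at $a$:

$$\varphi_1(q)=\frac{u_1(q,\omega)-u_1(b,\omega)}{u_1(a,\omega)-u_1(b,\omega)},\qquad \varphi_2(q)=\frac{u_2(q,\omega')-u_2(b,\omega')}{u_2(a,\omega')-u_2(b,\omega')}.$$

Write $\omega'\prec_{a,b}\omega$ if, in addition, $\varphi_2(c)\le\varphi_1(c)$ for every action $c$.

**Corollary 1.** *With two fully informed senders and $k=1$, a policy $p$ is implementable iff $\varphi_2(p(\omega'))\le\varphi_1(p(\omega))$ whenever $\omega'\prec_{a,b}\omega$.*

When $m=2$, both $\varphi_1(q)$ and $\varphi_2(q)$ are the probability of $a$. This recovers Theorem 1 of Arieli, Geffner, and Tennenholtz (2023a).

**Lemma 1.** *For any finite family $\mathcal T$ of tests, $p$ extends to a map $\tau:X\to\Delta(A)$ that passes all tests iff $p$ satisfies $E(\mathcal T)$.*

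*Proof.* Suppose that $\tau$ exists. Then (1) is immediate. If $r\in\bigcap_{t\in T}R_t$, the left side of (2) is at least $\sum_t\lambda_tu_t(\tau(r))$, which is at least the right side.

Conversely, suppose that $p$ satisfies the system. Condition (1) handles the profiles in $\Omega$. Fix $r\notin\Omega$ and let $T=\{t:r\in R_t\}$. We need a lottery $q$ such that

$$u_t(q)\le u_t(p(\omega_t))\qquad\text{for all }t\in T.\tag{3}$$

Suppose there is none. By the minimax theorem, the function $z-\sum_t\lambda_tu_t(p(\omega_t))$ takes a positive value on the polyhedron

$$\Big\{(\lambda,z):\ \lambda\in\Delta(T),\ \ z\le\sum_t\lambda_tu_t(a)\text{ for all }a\in A\Big\}.$$

The function is bounded above there and the polyhedron contains no line. Hence the maximum is attained at a vertex $(\lambda,z)$.

Let $T'$ be the support of $\lambda$. It is confusable because of $r$. After we substitute zero for the other coordinates, the equation $\sum_t\lambda_t=1$ and the tight action constraints determine the remaining $|T'|+1$ unknowns. We can therefore choose $|T'|$ tight action constraints that, with this equation, form a nonsingular system. The corresponding actions minimize $\sum_t\lambda_tu_t$, with value $z$. Thus $\lambda$ is critical for $T'$ and violates (2), a contradiction. $\square$

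*Proof of Theorem 1.* Some coalition containing $i$ can produce $r$ at $\omega$ iff $\{i\}\cup\{j:r_j\ne\omega_j\}$ has at most $k$ elements, that is, iff $r\in R_{i,\omega}$. A random deviation benefits $i$ only if one of its realizations does. Hence truthful reporting is strongly $k$-resilient iff $\tau$ passes all individual tests, and Lemma 1 gives the characterization.

There are $ns$ tests, so (1) has at most $n^2s$ inequalities. An inequality in (2) is determined by $T$ and $B$, for which there are at most $(ns)^m$ and $2^m$ choices. For each choice, we decide criticality by solving a linear system and checking its solution.

To decide whether $T$ is confusable, we choose $r_1,\dots,r_s$ in order. For each $(i,\omega)\in T$, we count the senders $j\ne i$ processed so far with $r_j=\omega_j$. We store the set of attainable vectors of counts, which has at most $(s+1)^m$ elements. At step $j$ it suffices to try the at most $m$ signals $\omega_j$ occurring in $T$, since other signals increase no count. The set $T$ is confusable iff some final vector has all entries at least $s-k$. The total time is $L^{O(m)}$.

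Finally, the mediator outputs $p(r)$ if $r\in\Omega$. Otherwise it solves (3), a linear program with $m$ variables and at most $ns$ incentive constraints. $\square$

*Proof of Corollary 1.* Here $R_{1,\omega}=\{r:r_2=\omega\}$ and $R_{2,\omega'}=\{r:r_1=\omega'\}$. The confusable sets are the singletons, for which (2) always holds, and the pairs $\{(1,\omega),(2,\omega')\}$.

For a pair and $B=\{a,b\}$, the equations have a unique solution with positive weights iff the two tests rank $a$ and $b$ strictly and oppositely. Name the actions so that sender 1 prefers $a$. The weighted utility is then a positive multiple of $\varphi_1-\varphi_2$ plus a constant. So $a$ and $b$ minimize it iff $\omega'\prec_{a,b}\omega$, and in that case (2) is the stated inequality. $\square$

## 3 Application to Information Design

We now add an uninformed receiver with utility $v(a,\omega)$, who joins no coalition and treats the mediator's output as a recommendation. Following it is a best response to truthful reporting iff

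$$\sum_{\omega\in\Omega}\mu(\omega)\,p(a\mid\omega)\,\big(v(a,\omega)-v(b,\omega)\big)\ge0\qquad\text{for all }a,b\in A.\tag{4}$$

A *strongly $k$-resilient equilibrium* is a strongly $k$-resilient profile whose policy satisfies (4).

**Corollary 2.** *The policy of a strongly $k$-resilient equilibrium that is best for the receiver, for a given sender, or for any other linear objective can be computed in time $L^{O(m)}$.*

*Proof.* Maximize the objective over policies subject to (1), (2), and (4). This linear program is feasible, since the mediator can always recommend an action that is best for the receiver under the prior. $\square$

### 3.1 Common Interest among Senders

The bounds in Theorem 1 cannot be substantially improved even for fully informed senders who share one utility $u$. For such senders the two resilience notions coincide.

**Lemma 2.** *Suppose that the senders are fully informed and have common utility $u$, and that $k=s-1$. Then $p$ is implementable iff, for every set $D$ of at most $s$ states, some lottery $q$ satisfies $u(q,\omega)\le u(p(\omega),\omega)$ for all $\omega\in D$.*

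*Proof.* A coalition can produce $r$ at $\omega$ iff some entry of $r$ equals $\omega$. So the constraints on $\tau(r)$ are the stated ones, with $D$ the set of entries of $r$. If $D=\{\omega\}$, the prescribed value $p(\omega)$ satisfies them. $\square$

**Example 1.** Let $s=m$, $k=m-1$, and $\Omega=A$. Let $u(a,\omega)$ be 1 if $a=\omega$ and 0 otherwise. If $D\neq\Omega$, any action outside $D$ serves as $q$. By Lemma 2, $p$ is therefore implementable iff

$$\sum_{\omega\in\Omega}p(\omega\mid\omega)\ge1.$$

Some policies fail this condition, yet every choice of lotteries on $m-1$ states extends to a policy that meets it. Hence no family of conditions that each involve fewer than $m$ states characterizes implementability.

Recall that ETH asserts that, for some $\gamma>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\gamma N})$.

**Theorem 2.** *Deciding strong $k$-implementability is coNP-complete when $m$, $s$, and $k$ are part of the input. Under ETH, there is $c>0$ such that, for every sufficiently large fixed $m$, it cannot be decided in time $O(L^{cm})$. Both lower bounds hold for fully informed senders with a common utility.*

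*Proof.* A violated inequality, together with a profile that witnesses confusability, is a certificate of polynomial size. So the problem is in coNP.

Take a Subset Sum instance with $\nu$ numbers, and split them into $d\ge2$ groups of size at most $\lceil\nu/d\rceil$. Let $Z_j$ be the set of subset sums of group $j$, and subtract the target from each element of $Z_1$. The instance is positive iff $\sum_jz_j=0$ for some $z_j\in Z_j$. Let $W\ge1$ bound the absolute values of all these integers, and put $\varepsilon=1/(4dW)$.

There are $s=d$ fully informed senders, and $k=d-1$. The states are the pairs $(j,z)$ with $z\in Z_j$. The $m=d+2$ actions are $1,\dots,d,+,-$, with

$$u(l,(j,z))=d\cdot\mathbf 1[l=j]-1+\varepsilon,\qquad u(\pm,(j,z))=\pm z+\frac1{2d}.$$

The lottery $p(j,z)$ puts probability $(1-\varepsilon)/d$ on action $j$ and the rest on another numbered action, so its utility is zero. By Lemma 2 and the minimax theorem, $p$ is not implementable iff some distribution $\lambda$ on at most $d$ states gives every action positive expected utility.

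If $\sum_jz_j=0$, the uniform distribution on the states $(j,z_j)$ does so. Conversely, let $\lambda$ be such a distribution. Action $j$ forces weight greater than $(1-\varepsilon)/d$ on group $j$. Hence $\lambda$ is supported on exactly one state $(j,z_j)$ from each group, and its weights satisfy $\sum_j|\lambda_j-1/d|<2\varepsilon$. The actions $\pm$ give $|\sum_j\lambda_jz_j|<1/(2d)$. Therefore

$$\Big|\sum_jz_j\Big|<d\Big(\frac1{2d}+2\varepsilon W\Big)=1,$$

and the integer $\sum_jz_j$ is zero. Taking $d=\nu$ proves coNP-hardness.

Under ETH, 3-SAT requires time exponential in the number of variables plus clauses (Impagliazzo, Paturi, and Zane 2001). The textbook reduction to Subset Sum produces linearly many numbers of linear length. So for some $\delta>0$, Subset Sum with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta\nu})$.

Fix $d>\max(2,1/\delta)$ and let $c=\delta/3$. Our instance is built in time $2^{\nu/d}\,\mathrm{poly}(\nu)$, which also bounds $L$. Since $m\le2d$, an $O(L^{cm})$ algorithm would solve it in time $2^{2c\nu}\,\mathrm{poly}(\nu)$. The total time would be $O(2^{\delta\nu})$, a contradiction. $\square$

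### 3.2 Bayesian Incentives

Under partial information, one could instead let a coalition observe only its members' signals and compare conditional expected utilities. For fixed $k$, strong resilience in this Bayesian sense is a linear program of polynomial size, since only profiles that differ from a state in at most $k$ entries matter. For general $k$, there is no polynomial-time test unless P = NP.

**Proposition 1.** *If $s$ and $k$ are part of the input, Bayesian implementability is coNP-hard under either resilience notion, even with two actions and a common utility.*

*Proof.* Take a Set Cover instance with sets $F_1,\dots,F_{s-1}\subseteq\{1,\dots,U\}$ and budget $k-1$. We may assume that every element is in some set and that no two elements are in exactly the same sets.

A state is a uniformly random pair $(j,x)\in\{0,\dots,U\}\times\{0,1\}$. Sender $i<s$ observes whether $j\in F_i$, and sender $s$ observes $x$. Action $x$ gives utility 0. Action $1-x$ gives utility 1 if $j=0$ and $-1$ otherwise. The policy always chooses $x$.

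If a cover exists, its senders and sender $s$ jointly recognize the event $j=0$. In any protocol that induces the policy, they then gain by having sender $s$ act as if her signal were $1-x$.

If no cover exists, let the mediator output the bit reported by sender $s$. Only coalitions containing her have any influence. Whenever such a coalition considers $j=0$ possible, it considers some uncovered $j\ge1$ equally likely. Flipping the bit therefore never has positive expected gain. $\square$

## 4 Deviations that Benefit All Members

We return to Definition 1 and consider $k$-resilience. A *weighting* $\theta$ assigns a vector $\theta^{C,\omega}\in\Delta(C)$ to each coalition $C$ and state $\omega$. It defines a family $\mathcal T_\theta$ with one test for each pair $(C,\omega)$. This test has state $\omega$, utility $\sum_{i\in C}\theta_i^{C,\omega}u_i(\cdot,\omega)$, and set

$$R_{C,\omega}=\{r\in X:\ r_j=\omega_j\text{ for all }j\notin C\}.$$

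**Theorem 3.** *Truthful reporting to $\tau$ is $k$-resilient iff $\tau$ passes all tests in $\mathcal T_\theta$ for some weighting $\theta$. Consequently, $p$ is $k$-implementable (ex post, if information is partial) iff it satisfies $E(\mathcal T_\theta)$ for some $\theta$.*

*Proof.* Fix $C$ and $\omega$, and let $g_i(r)=u_i(\tau(r),\omega)-u_i(\tau(\omega),\omega)$. No deviation benefits all members iff

$$\max_{\rho\in\Delta(R_{C,\omega})}\ \min_{i\in C}\ \mathbb E_{r\sim\rho}\,g_i(r)\le0.$$

By the minimax theorem, this holds iff some $\theta^{C,\omega}\in\Delta(C)$ satisfies $\sum_i\theta_i^{C,\omega}g_i(r)\le0$ for all $r\in R_{C,\omega}$. This proves the first claim, and Lemma 1 gives the second. $\square$

The next theorem shows that the weights cannot in general be eliminated efficiently, unless P = NP.

**Theorem 4.** *Fix $s$, $k$, and $m$, and consider deciding whether a given policy is $k$-implementable with fully informed senders.*

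1. *If $m=2$, $k=1$, or $2k<s$, the problem is solvable in polynomial time.*
2. *If $k\ge2$ and $2k\ge s$, it is NP-hard for $s\ge4$ and $m\ge3$, for $s=3$ and $m\ge4$, and for $s=2$ and $m\ge7$.*

Part 1 is included for comparison. Its case $m=2$ is due to Arieli, Geffner, and Tennenholtz (2023b), who also allow $s$ to grow.

Part 2 uses a problem in the plane. Say that $(\alpha,\beta)$ *dominates* $(\alpha',\beta')$ if $\alpha>\alpha'$ and $\beta>\beta'$. We are given red and blue segments with rational endpoints in the open positive quadrant. Each has negative slope or is a single point. A *valid selection* picks a point $y_e$ on every segment $e$ so that no selected red point dominates a selected blue point.

**Lemma 3.** *Deciding whether a valid selection exists is NP-hard.*

*Proof.* Take a 3-SAT formula, and number its literal occurrences $1,\dots,N$ so that each clause consists of three consecutive occurrences. Put

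$$h_j=(N+2-j)^2,\qquad Q_j=(j,h_j),\qquad P_j=(j+1,h_j).$$

We use the following segments:

- each point $Q_j$, $1\le j\le N$, is a blue segment;
- each clause $\{j,j+1,j+2\}$ gives a blue segment from $(j,h_{j+1})$ to $(j+2,h_{j+3})$;
- each pair $j<l$ of complementary occurrences gives a red segment $P_jP_l$.

No $P_j$ dominates any $Q_l$, since that would require both $l\le j$ and $l>j$. The points $P_j$ lie on the parabola $\beta=(N+3-\alpha)^2$. Let $(\alpha,\beta)$ be an interior point of a red segment, and let $i$ be the integer with $i<\alpha\le i+1$. Strict convexity gives $\beta>(N+3-\alpha)^2\ge h_i$, so this point dominates $Q_i$. Hence a valid selection picks an endpoint of every red segment.

For an occurrence $i$, let $Y_i$ be the point of its clause segment with first coordinate $i$. Since $h_j$ is strictly decreasing and convex, the height of $Y_i$ lies in $[h_{i+1},h_i)$. It follows that $P_l$ dominates $Y_i$ iff $l=i$. It also follows that every point $(\alpha,\beta)$ of a clause segment is dominated by $P_{\lfloor\alpha\rfloor}$, and $\lfloor\alpha\rfloor$ is an occurrence in that clause.

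Given a satisfying assignment, select $Y_i$ for a true occurrence $i$ in each clause. On each red segment select the endpoint whose occurrence is false. This selection is valid.

Conversely, given a valid selection, choose in each clause an occurrence $i$ such that $P_i$ dominates the selected blue point. No such $P_i$ is selected on a red segment. Therefore no two chosen occurrences are complementary, and the formula is satisfiable. $\square$

To turn segments into utilities, define for $y=(\alpha,\beta)$ and $q\in\Delta(\{0,1,2\})$

$$\ell_y(q)=\alpha q_1+\beta q_2-q_0.$$

Each segment $e$ lies on a line $\alpha c_1+\beta c_2=c_0$ with positive rational coefficients. Normalizing $(c_0,c_1,c_2)$ gives a lottery $\pi_e$ with $\ell_y(\pi_e)=0$ for all $y\in e$.

**Lemma 4.** *For $y,y'$ in the open positive quadrant, some lottery $q$ satisfies $\ell_y(q)\le0\le\ell_{y'}(q)$ iff $y$ does not dominate $y'$.*

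*Proof.* Write $y=(\alpha,\beta)$ and $y'=(\alpha',\beta')$. If $\alpha\le\alpha'$, take $q$ proportional to $(\alpha,1,0)$. If $\beta\le\beta'$, take $q$ proportional to $(\beta,0,1)$. If $y$ dominates $y'$, then $\ell_y(q)\le\ell_{y'}(q)$ forces $q_0=1$, and so $\ell_{y'}(q)=-1$. $\square$

Given a valid selection, we write $q^{e,f}$ for such a lottery for the red point $y_e$ and the blue point $y_f$.

*Proof of Theorem 4.* We begin with part 1. If $2k<s$, following the majority report implements every policy. If $k=1$, the two notions coincide and Theorem 1 applies.

Suppose that $m=2$. If all members of $C$ strictly prefer the same action at $\omega$, all weights give equivalent tests. Otherwise some weights make the utility constant, and the test is always passed. We can thus fix $\theta$ in advance and check $E(\mathcal T_\theta)$, which takes polynomial time for fixed $s$.

For part 2 it suffices to treat the smallest $m$ in each case, since adding copies of an action does not affect implementability. We treat $s\ge4$ here and leave $s=3$ and $s=2$ to Appendix A.

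Split the senders into groups $G$ and $G'$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Both sizes lie between 2 and $k$. The actions are $0,1,2$, the states are the segments of Lemma 3, and $p(e)=\pi_e$.

- At a red state $e$, each member of $G$ has utility $\ell_y$ for an endpoint $y$ of $e$, and both endpoints are used. Members of $G'$ have utility zero.
- At a blue state $f$, each member of $G'$ has utility $-\ell_y$ for an endpoint $y$ of $f$, and both endpoints are used. Members of $G$ have utility zero.

Under $p$, every sender gets zero in every state. Note that the weighted utilities of $G$ at a red state $e$ are exactly the functions $\ell_y$ with $y\in e$, and similarly for $G'$ at a blue state.

Suppose that $\tau$ implements $p$. The weights from Theorem 3 select a point $y_e$ on each red segment and a point $y_f$ on each blue segment. Let $r$ be the profile in which $G$ reports a blue $f$ and $G'$ reports a red $e$. Group $G$ can produce $r$ at $e$, and $G'$ can produce it at $f$. Hence $\ell_{y_e}(\tau(r))\le0\le\ell_{y_f}(\tau(r))$, and the selection is valid by Lemma 4.

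Conversely, given a valid selection, let the mediator apply the first rule that fits:

1. If all of $G'$ report the same red $e$ and all of $G$ report the same blue $f$, output $q^{e,f}$.
2. If all of $G'$ report the same red $e$, output $\pi_e$.
3. If all of $G$ report the same blue $f$, output $\pi_f$.
4. Otherwise, output action 0.

Truthful reports induce $p$. At a red state $e$, members of $G'$ cannot gain, so only coalitions contained in $G$ matter. A proper subset of $G$ always obtains $\pi_e$. The group $G$ itself can obtain only $\pi_e$ and the lotteries $q^{e,f}$, and its weighted utility $\ell_{y_e}$ is nonpositive at all of them. So no deviation benefits all its members. Blue states are symmetric. $\square$

## 5 Conclusion and Open Problems

We characterized the implementable policies for any number of actions under both resilience notions, for fully informed senders and, ex post, for partially informed ones. Strong resilience remains tractable for every fixed number of actions. Resilience against jointly randomized deviations that benefit all members is NP-hard from three actions on, once there are at least four senders and half of them may collude. Three questions remain open.

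(a) Theorem 4 does not settle $k\ge2$ when $s=m=3$, or when $s=2$ and $3\le m\le6$.

(b) We prove NP-hardness of $k$-implementability, but do not determine its exact complexity.

(c) In view of Proposition 1, which information structures admit an efficient Bayesian characterization for large coalitions?

## Appendix A: Hardness with Fewer than Four Senders

We complete the proof of Theorem 4. Throughout, $e$ denotes a red segment and $f$ a blue one. In both constructions, every sender gets utility zero under $p$.

### A.1 Three Senders

Here $k\in\{2,3\}$. The actions are $0,1,2,*$, and the states are the segments and one extra state $\omega_*$.

- At $e$, senders 1 and 2 have the utilities $\ell_y$ for the two endpoints $y$ of $e$, and get $-1$ from $*$. Set $p(e)=\pi_e$.
- At $f$, senders 2 and 3 have the utilities $-\ell_y$ for the two endpoints $y$ of $f$, and get $-1$ from $*$. Set $p(f)=\pi_f$.
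- At $\omega_*$, senders 1 and 3 get 1 from $*$ and 0 from the other actions. Let $p(\omega_*)$ be action 0.

In each state, the remaining sender has utility zero for every action.

Suppose that $\tau$ implements $p$. The weights of $\{1,2\}$ at $e$ and of $\{2,3\}$ at $f$ select points $y_e$ and $y_f$. Let $q=\tau(f,\omega_*,e)$. Since $\{1,3\}$ can produce this profile at $\omega_*$, the lottery $q$ gives probability zero to $*$. Since $\{1,2\}$ can produce it at $e$ and $\{2,3\}$ at $f$, we have $\ell_{y_e}(q)\le0\le\ell_{y_f}(q)$. The selection is valid by Lemma 4.

Conversely, given a valid selection, let the mediator apply the first rule that fits:

1. If $r_1=f$ and $r_3=e$, output $q^{e,f}$ when $r_2=\omega_*$, and $*$ otherwise.
2. If $r_3=e$, output $\pi_e$.
3. If $r_1=f$, output $\pi_f$.
4. Otherwise, output action 0.

This induces $p$. At $\omega_*$, only subsets of $\{1,3\}$ matter, and they cannot obtain $*$. At $e$, only subsets of $\{1,2\}$ matter. A single sender obtains only $\pi_e$ or $*$. The pair can also obtain the lotteries $q^{e,f}$, but its weighted utility is nonpositive at all these outcomes. Blue states are symmetric. $\square$

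### A.2 Two Senders

Here $k=2$, so the pair can produce every report profile. We add coordinates that make an outcome relevant to at most one red and one blue state.

Identify the segments with the numbers $1,\dots,K$, where $K\ge2$. Let $\Pi$ be the polygon with vertices $w_j=(j,j^2)$, $0\le j\le K$. For each segment $l$, let $d_l$ be the affine function on the plane with $d_l(w_j)=(j-l)^2$. On $\Pi$ it is nonnegative and vanishes only at $w_l$. It is at least $1/2$ at every other vertex and at the midpoint of every edge.

Let $Z=\Delta(\{0,1,2\})\times\Pi\times\Pi$, with points $(q,w,w')$. This polytope has dimension six. Enclose it in a rational six-dimensional simplex, and let the seven vertices of the simplex be the actions. Lotteries are then points of the simplex, and every affine function is a utility. Choose $H$ with $|\ell_y(q)|\le H/2$ for all $q\in\Delta(\{0,1,2\})$ and all $y$ on the segments.

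The states are as follows.

- **State $e$.** The senders have the utilities $\ell_y(q)-Hd_e(w)$ for the two endpoints $y$ of $e$. Set $p(e)=(\pi_e,w_e,w_0)$.
- **State $f$.** The senders have the utilities $-\ell_y(q)-Hd_f(w')$ for the two endpoints $y$ of $f$. Set $p(f)=(\pi_f,w_0,w_f)$.
- **State $e^*$.** Sender 1 has utility $d_e(w)$ and sender 2 has utility zero. Set $p(e^*)=p(e)$.
- **State $f^*$.** Sender 2 has utility $d_f(w')$ and sender 1 has utility zero. Set $p(f^*)=p(f)$.
- **One state for each facet of $Z$.** The senders share a nonconstant affine utility that vanishes on the facet and is nonpositive on $Z$. The policy picks a point of the facet at which each of $w,w'$ is $w_0$ or the midpoint of an edge.

Suppose that $\tau$ implements $p$. The facet states force all outputs of $\tau$ into $Z$. Let $(q,w,w')=\tau(f^*,e^*)$. Sender 1 can produce this profile alone at $e^*$, so $w=w_e$. Likewise $w'=w_f$. The weights of the pair at $e$ and at $f$ select points $y_e$ and $y_f$, and these satisfy $\ell_{y_e}(q)\le0\le\ell_{y_f}(q)$. The selection is valid by Lemma 4.

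Conversely, given a valid selection, let the mediator follow $p$ when the reports agree. When they differ, it applies the first rule that fits:

1. If $(r_1,r_2)=(f^*,e^*)$, output $(q^{e,f},w_e,w_f)$.
2. If $r_2=e^*$, output $p(e)$.
3. If $r_1=f^*$, output $p(f)$.
4. Otherwise, output a fixed point of $Z$ with $w=w'=w_0$.

All outputs lie in $Z$, so nobody gains in a facet state. At $e^*$, sender 2 cannot gain, and sender 1 alone always obtains $w=w_e$.

At $e$, every output with $w\neq w_e$ has $d_e(w)\ge1/2$, and so gives both senders nonpositive utility. The outputs with $w=w_e$ are $p(e)$, which gives zero, and the points $(q^{e,f},w_e,w_f)$. These points require both senders to misreport, and give the pair weighted utility $\ell_{y_e}(q^{e,f})\le0$. The states $f^*$ and $f$ are symmetric. Hence $p$ is 2-implementable. $\square$
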